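\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\rg}[2]{[\![#1:#2]\!]}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\dom}{dom}

\title{A short proof of the characteristic method\\ for discrete-time convex Bolza problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract}.\quad
Deride, Hermosilla and Solla showed that the subgradients of the value function of a discrete-time convex Bolza problem are carried by the trajectories of a Hamiltonian system. We give a short and elementary proof of their theorem, under the same hypotheses. It consists of a summation by parts and two applications of one multiplier rule, which is proved by choosing a real number between two families of ratios. No dual value function, perturbation function, subdifferential sum rule or compactness argument is used. Two examples show that neither qualification condition can be dropped.

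\medskip
\noindent{\bf Keywords}:\quad Convex Bolza problems, Discrete-time systems, Value function, Characteristic method, Lagrange multipliers.

\section{Introduction}
We consider, for a fixed horizon $T$ and convex costs $L_1,\ldots,L_T$ and $g$, the discrete-time problem of Bolza
\[
\text{Minimize }\sum_{t=\tau+1}^T L_t(x_{t-1},\Delta x_t)+g(x_T)
\]
among the paths $x_\tau,\ldots,x_T\in\R^n$ that start at $x_\tau=\xi$, where $\Delta x_t=x_t-x_{t-1}$. The costs may take the value $+\infty$, so constraints on the states and on their increments are included. The object of interest is the optimal value $\vartheta_\tau(\xi)$, and the question is how to recover its subgradients from a Hamiltonian system.

In continuous time, the answer is the \emph{characteristic method} of Rockafellar and Wolenski \cite[Theorem 2.4]{RocWol00}, which builds on the duality theory begun in \cite{Roc70}. Hermosilla and Wolenski \cite{HerWol19} extended it to problems with state constraints. In discrete time, duality and optimality conditions were developed by Rockafellar and Wets \cite{RocWet83}; see also \cite[Section 6.4]{PenPer22} for stochastic problems and \cite{AnToa17} for sensitivity formulas with continuous costs. The discrete-time characteristic method is due to Deride, Hermosilla and Solla \cite[Theorem 3.2]{DHS}. It says that Hamiltonian trajectories satisfying a transversality condition produce subgradients of $\vartheta_\tau$ and that, under two qualification conditions, they produce all of them.

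The proof in \cite{DHS} introduces a dual Bolza problem and establishes weak duality. It then shows, through a perturbation function and the symmetry between the two problems, that each value function is the conjugate of the other. It relies on Theorems 1 and 3 of \cite{RocWet83}, on the proof of Theorem 2 there, and on a theorem about saddle functions \cite[Theorem 37.5]{RocBook70}. The stochastic version of \'Alvarez, Deride and Hermosilla \cite{ADH26} also passes through a dual value function and the results of \cite{RocWet83}.

The contribution of this note is a direct proof of the theorem of \cite{DHS}. When the increments are treated as free variables $v_t$, the terms of the cost share no variables, and the whole Hamiltonian system becomes a single subgradient inequality. Restricting that inequality to $v_t=\Delta x_t$ proves one implication. The other follows by attaching a multiplier to each scalar equation in $v_t=\Delta x_t$, one at a time. The same multiplier rule also supplies the optimal path.

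The ingredients are classical. Separable costs on a subspace are the setting of monotropic programming \cite{RocBook84,Ber08}, and the residuals $v_t-\Delta x_t$ appear as perturbations in \cite{RocWet83}. The multiplier rule is a case of the Kuhn--Tucker theorem \cite[Theorem 28.2]{RocBook70}; we prove it in full by adapting the one-dimensional step of the Hahn--Banach theorem, which goes back to Helly \cite{Hel12}. As in \cite{DHS}, one qualification condition yields the state and the other the costate.

\subsection{Notation and essentials}
We write $\rg{a}{b}=\{a,a+1,\ldots,b\}$, and a dot denotes the Euclidean inner product. For an extended-real-valued function $\varphi$ on a Euclidean space, we set
\[
\dom(\varphi)=\{z\mid\varphi(z)<+\infty\},\qquad \varphi^*(q)=\sup_z\{q\cdot z-\varphi(z)\}.
\]
The relation $q\in\partial\varphi(z)$ means that $z\in\dom(\varphi)$ and $\varphi(z')\ge\varphi(z)+q\cdot(z'-z)$ for all $z'$. A function is proper if it is somewhere finite and nowhere $-\infty$, and l.s.c.\ stands for lower semicontinuous.

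The interior of a convex set $S$ in its affine hull is denoted by $\ri(S)$. Directly from this definition, $\ri$ commutes with finite products and invertible linear maps, and if $\bar z\in\ri(S)$ and $z\in S$, then $\bar z+\varepsilon(\bar z-z)\in S$ for small $\varepsilon>0$.

Only two results are quoted in the proofs.
\begin{itemize}
\item[(F1)] \cite[Theorem 12.2]{RocBook70}. If $\varphi$ is proper, convex and l.s.c., then so is $\varphi^*$, and $\varphi^{**}=\varphi$. In particular, $z\in\partial\varphi^*(q)$ if and only if $\varphi^*(q)=q\cdot z-\varphi(z)$.
\item[(F2)] \cite[Theorem 6.8]{RocBook70}. Let $S\subset\R^n\times\R^n$ be convex, and put $S_a=\{b\mid(a,b)\in S\}$ and $D=\{a\mid S_a\ne\emptyset\}$. Then $(a,b)\in\ri(S)$ if and only if $a\in\ri(D)$ and $b\in\ri(S_a)$.
\end{itemize}

\section{Fully convex Bolza problems}
Let $T\ge1$ be an integer. The standing assumption on the Lagrangians $L_t:\R^n\times\R^n\to\R\cup\{+\infty\}$ and the terminal cost $g:\R^n\to\R\cup\{+\infty\}$ is that
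\begin{equation}\tag{A}\label{hyp:A}
L_1,\ldots,L_T\text{ and }g\text{ are proper, convex and l.s.c.}
\end{equation}
We fix $\tau\in\rg{0}{T-1}$ and call a sequence $x=\{x_t\}_{t=\tau}^T\subset\R^n$ a \emph{path}. The value function is
\begin{equation}\tag{P}\label{eq:P}
\vartheta_\tau(\xi):=\inf\left\{\sum_{t=\tau+1}^TL_t(x_{t-1},\Delta x_t)+g(x_T)\ \Big|\ x\text{ is a path with }x_\tau=\xi\right\}.
\end{equation}

\subsection{Decoupling the cost}
Let $\E$ be the Euclidean space of pairs $z=(y,v)$, where $y$ is a path and $v=\{v_t\}_{t=\tau+1}^T\subset\R^n$ is arbitrary. We group the coordinates of $z$ into the disjoint blocks $(y_{t-1},v_t)$, $t\in\rg{\tau+1}{T}$, and $y_T$, and define
\[
\Phi(y,v):=\sum_{t=\tau+1}^TL_t(y_{t-1},v_t)+g(y_T).
\]
Each term depends on its own block. Hence $\Phi$ is proper, convex and l.s.c., and its conjugate and subgradients are computed block by block, straight from their definitions.

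To paths $x$ and $p$ we associate the points of $\E$ whose blocks are
\[
Ax:=\Big(\{(x_{t-1},\Delta x_t)\}_{t=\tau+1}^T,\ x_T\Big),\qquad
Bp:=\Big(\{(\Delta p_t,p_t)\}_{t=\tau+1}^T,\ -p_T\Big).
\]
Thus $\Phi(Ax)$ is the cost of $x$ in \eqref{eq:P}. Summing the identities $\Delta p_t\cdot y_{t-1}+p_t\cdot\Delta y_t=p_t\cdot y_t-p_{t-1}\cdot y_{t-1}$ gives
\begin{equation}\label{eq:parts}
Bp\cdot(y,v)=\sum_{t=\tau+1}^Tp_t\cdot(v_t-\Delta y_t)-p_\tau\cdot y_\tau,
\qquad\text{and so}\qquad Bp\cdot Ay=-p_\tau\cdot y_\tau .
\end{equation}

\subsection{Qualification conditions}
We use the hypotheses of \cite{DHS} unchanged. Put $K_t(p,w):=L_t^*(w,p)$ and $f(b):=g^*(-b)$, and let
\begin{align*}
\Gamma_L(t,x)&:=\{v\mid L_t(x,v)\in\R\}, & \mathbf X(t)&:=\{x\mid\Gamma_L(t,x)\ne\emptyset\},\\
\Gamma_K(t,p)&:=\{w\mid K_t(p+w,w)\in\R\}, & \mathbf P(t)&:=\{p\mid\Gamma_K(t,p)\ne\emptyset\}.
\end{align*}
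The two conditions are
\begin{equation}\tag{H}\label{hyp:H}
\begin{cases}
\text{some }\{\bar x_t\}_{t=0}^T\text{ satisfies }\bar x_T\in\ri(\dom(g))\text{ and, for all }t\in\rg{1}{T},\\
\bar x_{t-1}\in\ri(\mathbf X(t)),\qquad\Delta\bar x_t\in\ri(\Gamma_L(t,\bar x_{t-1}));
\end{cases}
\end{equation}
\begin{equation}\tag{H$'$}\label{hyp:Hp}
\begin{cases}
\text{some }\{\bar p_t\}_{t=0}^T\text{ satisfies }\bar p_T\in\ri(\dom(f))\text{ and, for all }t\in\rg{1}{T},\\
\bar p_{t-1}\in\ri(\mathbf P(t)),\qquad\Delta\bar p_t\in\ri(\Gamma_K(t,\bar p_{t-1})).
\end{cases}
\end{equation}
By (F2), the second line of \eqref{hyp:H} says that $(\bar x_{t-1},\Delta\bar x_t)\in\ri(\dom(L_t))$. By (F2) and the invertible change of variables $(p,w)\mapsto(w,p+w)$, the second line of \eqref{hyp:Hp} says that $(\Delta\bar p_t,\bar p_t)\in\ri(\dom(L_t^*))$. Also, $\bar p_T\in\ri(\dom(f))$ means $-\bar p_T\in\ri(\dom(g^*))$. Restricting $\bar x$ and $\bar p$ to $\rg{\tau}{T}$ and taking products over the blocks, we obtain
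\begin{equation}\label{eq:ri}
\eqref{hyp:H}\ \Longrightarrow\ A\bar x\in\ri(\dom(\Phi)),\qquad\quad
\eqref{hyp:Hp}\ \Longrightarrow\ B\bar p\in\ri(\dom(\Phi^*)).
\end{equation}

\subsection{Multipliers and optimal paths}
Both conditions are used through the following rule.

\begin{lem}\label{lem:mult}
Let $\varphi:\E\to\R\cup\{+\infty\}$ be convex, and let $M$ be the set of common zeros of linear forms $\lambda_1,\ldots,\lambda_m$ on $\E$. If $\varphi\ge0$ on $M$ and $M$ contains a point $\bar z\in\ri(\dom(\varphi))$, then there are $\beta_1,\ldots,\beta_m\in\R$ such that
\[
\varphi\ge\beta_1\lambda_1+\cdots+\beta_m\lambda_m\quad\text{on }\E.
\]
\end{lem}

\begin{proof}
We argue by induction on $m$, the case $m=0$ being trivial. Let $\lambda=\lambda_m$, and let $C$ be the part of $\dom(\varphi)$ where $\lambda_1,\ldots,\lambda_{m-1}$ vanish. It suffices to find $\beta\in\R$ with $\varphi\ge\beta\lambda$ on $C$, because the induction hypothesis then applies to $\varphi-\beta\lambda$.

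If $\lambda$ vanishes on $C$, take $\beta=0$. Otherwise $\lambda$ takes both signs on $C$: for $z\in C$ and small $\varepsilon>0$, the point $\bar z+\varepsilon(\bar z-z)$ lies in $C$, and $\lambda$ equals $-\varepsilon\lambda(z)$ there. Let $a,b\in C$ with $\lambda(a)<0<\lambda(b)$. The convex combination $(\lambda(b)a-\lambda(a)b)/(\lambda(b)-\lambda(a))$ belongs to $M$, so convexity gives $\lambda(b)\varphi(a)-\lambda(a)\varphi(b)\ge0$, that is,
\[
\frac{\varphi(a)}{\lambda(a)}\le\frac{\varphi(b)}{\lambda(b)}.
\]
Both families of ratios are nonempty, so some real number $\beta$ lies between them. Then $\varphi\ge\beta\lambda$ at the points of $C$ where $\lambda\neq0$, and at the other points of $C$ this holds by assumption.
\end{proof}

Its first application produces an optimal path. This recovers the attainment assertion of \cite[Proposition 2.6]{DHS}.

\begin{prop}\label{prop:exist}
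If \eqref{hyp:Hp} holds and $\vartheta_\tau(\xi)<+\infty$, then the infimum in \eqref{eq:P} is finite and attained.
\end{prop}

\begin{proof}
The set $\{Ax\mid x_\tau=\xi\}$ is a translate $z_0+N$ of the subspace $N=\{Ay\mid y_\tau=0\}$, and $c:=\vartheta_\tau(\xi)$ is the infimum of $\Phi$ on it. Therefore
\[
\Phi^*(q)\ge\sup_{z\in z_0+N}\{q\cdot z-\Phi(z)\}=q\cdot z_0-c,\qquad\forall q\in N^\perp.
\]
By \eqref{eq:parts} and \eqref{eq:ri}, we have $B\bar p\in N^\perp\cap\ri(\dom(\Phi^*))$; in particular $c>-\infty$. Apply Lemma \ref{lem:mult} to $\varphi(q)=\Phi^*(q)-q\cdot z_0+c$ and the forms $q\mapsto q\cdot e_i$, where $\{e_i\}$ is a basis of $N$. It gives $e=\sum_i\beta_ie_i\in N$ such that
\[
q\cdot(z_0+e)-\Phi^*(q)\le c,\qquad\forall q\in\E.
\]
By (F1), this says that $\Phi(z_0+e)\le c$.
\end{proof}

\section{Discrete-time characteristic method}
The Hamiltonians of the problem are
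\[
H_t(x,p):=\sup_{v\in\R^n}\{p\cdot v-L_t(x,v)\},\qquad x,p\in\R^n.
\]
As in \cite{DHS}, their subdifferentials are taken in the concave-convex sense: $(-w,v)\in\partial H_t(x,p)$ means that
\begin{equation}\label{eq:saddle}
H_t(x',p)+w\cdot(x'-x)\le H_t(x,p)\le H_t(x,p')-v\cdot(p'-p),\qquad\forall x',p'\in\R^n.
\end{equation}

\begin{dfn}
A pair of paths $(x,p)$ is a \emph{discrete-time Hamiltonian trajectory} on $\rg{\tau}{T}$ if
\[
(-\Delta p_t,\Delta x_t)\in\partial H_t(x_{t-1},p_t),\qquad\forall t\in\rg{\tau+1}{T}.
\]
\end{dfn}

The well-known passage to the Euler--Lagrange form can be checked by hand.

\begin{lem}\label{lem:EL}
For $x,v,p,w\in\R^n$, we have $(-w,v)\in\partial H_t(x,p)$ if and only if $(w,p)\in\partial L_t(x,v)$.
\end{lem}

\begin{proof}
If $L_t(x,\cdot)\equiv+\infty$, both relations fail, the first because $H_t(x,p)=-\infty$ while $H_t(\cdot,p)\not\equiv-\infty$. Otherwise (F1) applies to $L_t(x,\cdot)$, and the right inequality in \eqref{eq:saddle} is equivalent to $H_t(x,p)=p\cdot v-L_t(x,v)$. Given this equality, the left inequality reads
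\[
p\cdot v'-L_t(x',v')+w\cdot(x'-x)\le p\cdot v-L_t(x,v),\qquad\forall x',v'\in\R^n,
\]
which is the relation $(w,p)\in\partial L_t(x,v)$. Conversely, this relation implies the equality, as one sees by taking $x'=x$.
\end{proof}

We can now prove the theorem of Deride, Hermosilla and Solla.

\begin{thm}[{\cite[Theorem 3.2]{DHS}}]\label{thm:main}
Assume \eqref{hyp:A}. For $\tau\in\rg{0}{T-1}$ and $\xi,\eta\in\R^n$, consider the statements:
\begin{itemize}
\item[\rm(i)] some discrete-time Hamiltonian trajectory $(x,p)$ on $\rg{\tau}{T}$ satisfies $(x_\tau,p_\tau)=(\xi,-\eta)$ and the transversality condition $-p_T\in\partial g(x_T)$;
\item[\rm(ii)] $\eta\in\partial\vartheta_\tau(\xi)$.
\end{itemize}
Then {\rm(i)} implies {\rm(ii)}. Under \eqref{hyp:H} and \eqref{hyp:Hp}, {\rm(ii)} implies {\rm(i)}.
\end{thm}

\begin{proof}
By Lemma \ref{lem:EL}, read block by block, $(x,p)$ is a Hamiltonian trajectory satisfying the transversality condition exactly when $Bp\in\partial\Phi(Ax)$. If $(x_\tau,p_\tau)=(\xi,-\eta)$, identity \eqref{eq:parts} turns this inclusion into the requirement that $\Phi(Ax)$ be finite and
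\begin{equation}\label{eq:key}
\Phi(y,v)-\Phi(Ax)-\eta\cdot(y_\tau-\xi)\ \ge\ \sum_{t=\tau+1}^Tp_t\cdot(v_t-\Delta y_t),\qquad\forall(y,v)\in\E.
\end{equation}

Assume (i). Taking $v_t=\Delta y_t$ in \eqref{eq:key} gives $\Phi(Ay)\ge\Phi(Ax)+\eta\cdot(y_\tau-\xi)$ for every path $y$. The paths with $y_\tau=\xi$ show that $\vartheta_\tau(\xi)=\Phi(Ax)$. The infimum over the paths with $y_\tau=\xi'$ then gives $\vartheta_\tau(\xi')\ge\vartheta_\tau(\xi)+\eta\cdot(\xi'-\xi)$ for every $\xi'\in\R^n$, which is (ii).

Assume now (ii), \eqref{hyp:H} and \eqref{hyp:Hp}. Proposition \ref{prop:exist} provides a path $x$ with $x_\tau=\xi$ and $\Phi(Ax)=\vartheta_\tau(\xi)\in\R$. Let $\varphi(y,v)$ be the left-hand side of \eqref{eq:key}; it is convex and has the same domain as $\Phi$. By (ii), every path $y$ satisfies
\[
\varphi(Ay)\ge\vartheta_\tau(y_\tau)-\vartheta_\tau(\xi)-\eta\cdot(y_\tau-\xi)\ge0.
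\]
So $\varphi\ge0$ on the subspace where the coordinates of all the vectors $v_t-\Delta y_t$ vanish. This subspace contains $A\bar x$, which lies in $\ri(\dom(\varphi))$ by \eqref{eq:ri}. Lemma \ref{lem:mult} therefore yields multipliers $p_{\tau+1},\ldots,p_T\in\R^n$ for which \eqref{eq:key} holds. Setting $p_\tau:=-\eta$, we obtain (i).
\end{proof}

\begin{rem}
Condition \eqref{hyp:Hp} was used only to find an optimal path, and $\varphi$ does not depend on which one is chosen. Hence, under \eqref{hyp:H} alone, (i) holds if and only if (ii) holds and the infimum in \eqref{eq:P} is attained; a single costate $p$ then serves for all optimal paths. Attainment is likewise taken as a hypothesis in the stochastic result \cite[Theorem 3.3]{ADH26}.
\end{rem}

\section{Examples}
Each application of Lemma \ref{lem:mult} required a qualification condition. The following problems, with $n=T=1$ and $\tau=0$, show that neither condition can be deleted from Theorem \ref{thm:main}.

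\subsection{A problem without a costate}
Let $L_1$ be $0$ at $(0,0)$ and $+\infty$ elsewhere. Let $g(b)=-\sqrt b$ on $[0,1]$ and $g=+\infty$ elsewhere. The functions $K_1$ and $f$ are finite everywhere, so \eqref{hyp:Hp} holds. The value function is $0$ at the origin and $+\infty$ elsewhere, so $\partial\vartheta_0(0)=\R$. By Lemma \ref{lem:EL}, however, every Hamiltonian trajectory has $x_0=x_1=0$, and $\partial g(0)=\emptyset$. The transversality condition cannot be met.

\subsection{A problem without an optimal path}
Let $L_1\equiv0$ and $g(b)=e^b$. The data are finite, so \eqref{hyp:H} holds. Here $\vartheta_0\equiv0$, and thus $0\in\partial\vartheta_0(\xi)$ for every $\xi$. By Lemma \ref{lem:EL}, every Hamiltonian trajectory has $p_1=0$, whereas transversality requires $-p_1=e^{x_1}>0$.

\section{Conclusion}
The discrete-time characteristic method comes down to inequality \eqref{eq:key}. On the subspace $v_t=\Delta y_t$, it says that $x$ is optimal and that $\eta$ is a subgradient of the value function. On the whole space, it is the Hamiltonian system together with the transversality condition. Lemma \ref{lem:mult} passes from the subspace to the whole space and, applied to $\Phi^*$, it also provides the optimal path. The induction in that lemma runs over finitely many scalar constraints, so the argument does not by itself cover continuous time or the stochastic setting of \cite{ADH26}.

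\end{document}
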